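# Bounding the Price of Safe Journey Plans in Randomly Shifted Timetables

Claude

*Autonomous unpublished manuscript*

## Abstract

When vehicles can deviate from their schedule by up to $\Delta$, a journey planner can be safe, using only connections that always succeed, or optimistic, using all connections that might succeed. The travel time of an optimal contingent plan lies between these extremes. In a given timetable they can be a whole headway apart, however small $\Delta$ is. We ask how far apart they are in a typical timetable.

We consider journeys with at most $L$ rides, all on different routes. For periodic routes with independent, uniformly random offsets, we prove that the expected difference is at most $4(2^L-1)\Delta$, whatever the size of the network and its headways. Although one might expect linear growth in $L$, the constant is optimal for every $L$. In the networks that show this, with independent, identically distributed deviations of mean zero, contingent planning also gains exponentially many multiples of $\Delta$ over the best guaranteed travel time. For arbitrary timetables with exponentially distributed offsets, we give a similar upper bound on capped travel times.

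## 1. Introduction

Travellers routinely leave a few spare minutes at each connection. This usually costs little, but occasionally it means waiting for a much later bus. Any planner that guarantees an arrival time makes the same compromise.

Botea, Kishimoto, Nikolova, Braghin, Berlingerio, and Daly (2019) compute contingent plans that minimize the worst-case cost first and the expected cost second. Their solver is guided by an optimistic relaxation, in which every connection that can succeed does succeed. Their Theorem 4 shows that the optimistic cost is at most the optimal expected cost, which is at most the optimal worst-case cost. It does not say how far apart these values are. That distance limits the error of the relaxation, the loss from insisting on a guarantee, and the benefit of real-time information. We call it the *price of safety*.

This paper determines how large the price can be on average. The stops, routes, running times and headways are arbitrary. Only the offset of each route's timetable is random, and the planner knows the offsets. Vehicles deviate from the schedule by at most $\Delta$. A journey has at most $L$ rides and does not use a route twice. Our contributions are the following.

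- For periodic routes with independent uniform offsets, the expected price of safety is at most $4(2^L-1)\Delta$ (Theorem 1). The deviations can be correlated or adversarial. Walking quotas and penalties per leg are allowed.
- For arbitrary timetables with independent exponential offsets of mean $W$, and costs capped at $M$, it is at most $2^{L+2}\Delta\,\bigl(1+L(M+2L\Delta)/W\bigr)$ (Theorem 2).
- The constant $4(2^L-1)$ is optimal for every $L$. In the same networks, under independent, identically distributed deviations of mean zero, the expected cost of a contingent plan is on average below the best guarantee by almost $2(2^L-1)\Delta$ (Theorem 3).

Section 2 gives examples and Section 3 reviews related work. The model is defined in Section 4. Upper bounds follow in Section 5 and tightness results in Section 6. Section 7 shows why the assumptions are needed, and why plans that ignore uncertainty admit no such bound.

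## 2. Fixed vs Randomly Shifted Timetables

Consider one hourly bus, with $\Delta=2$ minutes. Suppose it is scheduled to leave just as the traveller reaches the stop. An optimistic plan catches it and arrives two minutes early. A safe plan takes the next bus and allows for arriving two minutes late. The difference is 64 minutes.

Now give the bus a uniformly random offset. The two plans take different trips with probability $4/60$, so the expected difference is $4+60\cdot 4/60=8$ minutes. This is $4\Delta$, and the headway has cancelled out. It is tempting to conclude that $L$ rides cost $4L\Delta$.

```
      +--- shortcut 1 ---+
      |                  v
      o ======> p =====> q ======> d
                |                  ^
                +--- shortcut 2 ---+
```
*Figure 1: A bus route (double arrows) with two overlapping shortcuts.*

Figure 1 shows why delays need not add up in this way. An hourly bus takes five minutes per segment, and each shortcut takes $x\le 10$ minutes. Shortcut 1 lets the traveller catch up with a bus that has just left. Shortcut 2 lets the traveller get off and reach $d$ ahead of the bus. No journey can use both.

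Let $z$ be the time since the last bus left $o$, uniform in $[0,60)$. The travel time is $15-z$ if $z\le 10-x$, and $65+x-z$ otherwise. Its mean is

$$25+2x+(10-x)^2/60 .$$

Raising $x$ from 5 to 6 minutes raises the mean by 1.85 minutes. The traveller pays almost in full for *both* shortcuts. The second is used nearly always, while the first is used rarely but saves nearly an hour. We will show that this doubling can be repeated with every additional ride, and that nothing worse can happen.

## 3. Related Work

The closest work is that of Goerigk, Knoth, Müller-Hannemann, Schmidt, and Schöbel (2011). In the spirit of the price of robustness (Bertsimas & Sim, 2004), they ask how much longer a journey becomes when its transfers must survive all delay scenarios. They prove NP-hardness of identifying such transfers in their delay model, and they measure the price experimentally. Dibbelt, Strasser, and Wagner (2014) use safe journeys as a reference when minimizing the expected arrival time. Botea et al. (2019) compare plans on three city networks. Füchsle, Molter, Niedermeier, and Renken (2022) study the complexity of routing under delays in temporal graphs. We know of no earlier bound on the expected price that is independent of the headways and the network size.

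Without timetables, adding $m$ to every edge adds at most $Lm$ to the cost of a best path with at most $L$ edges. The relation between such shifts and path length is classical in first-passage percolation (Hammersley & Welsh, 1965; Krishnan, Rassoul-Agha, & Seppäläinen, 2021). Our results show that with randomly shifted timetables the factor $L$ must be replaced by $2^L-1$.

Several of our tools have precedents. Perturbing an arbitrary instance is the idea of smoothed analysis (Spielman & Teng, 2004). The count in Proposition 2 is the one behind Tuza's (1987) variant of the set-pair inequality of Bollobás (1965), and it resembles random separation (Cai, Chan, & Chan, 2006). The use of a short witness in Theorem 2 follows the usual bound on the average sensitivity of bounded-width DNF formulas (Boppana, 1997). Figure 1 has the shape of Braess's (1968) network. Lianeas, Nikolova, and Stier-Moses (2019) nest such networks to obtain lower bounds for risk-averse congestion games. Our setting has one traveller and no congestion.

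## 4. Defining the Input and the Price of Safety

A network has a finite set $\mathcal R$ of *routes*, each a sequence of distinct stops. A *trip* assigns increasing scheduled times to the stops of a route. The trips of a route $r$ form either a finite set or a *periodic* one. A periodic set consists of finitely many trips and their translates by all integer multiples of a period $H_r$. With one trip per period, $H_r$ is the *headway*. An *offset vector* $\varphi\in\mathbb R^{\mathcal R}$ adds $\varphi_r$ to all scheduled times of route $r$.

The traveller starts at the origin $o$ at time 0 and heads for the destination $d$. An *itinerary* is a sequence of $\ell\ge0$ *rides*, each given by a route, a boarding stop and a later alighting stop. The rides are joined to each other, and to $o$ and $d$, by links of fixed durations $w_0,\dots,w_\ell\ge0$, such as walks. An itinerary also has a fixed penalty $c\ge 0$, which can depend on its number of legs, for instance. A query specifies an arbitrary finite, nonempty set of *admissible* itineraries. This covers quotas on walking, cycling and legs.

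**Assumption 1.** *Every admissible itinerary has at most $L$ rides, and they are on pairwise distinct routes.*

A *journey* is an admissible itinerary with a trip chosen for each ride. Let $b_j$ and $a_j$ be the scheduled boarding and alighting times of ride $j$, and let $a_0=0$. The *slack* of ride $j$ is $s_j=b_j-a_{j-1}-w_{j-1}$. The *cost* of the journey is $a_\ell+w_\ell+c$.

A *scenario* adds a deviation in $[-\Delta,\Delta]$ to each scheduled time, where $\Delta>0$. A journey can be executed in a scenario if its slacks, recomputed with the actual times, are nonnegative. Its cost is recomputed likewise. A *contingent plan* is a finite tree that branches on whether a trip is caught or missed, and yields an executable journey in every scenario. Plans may depend on the offsets.

We use three values:

- $v_{wst}$ is the optimal worst-case cost of a contingent plan.
- $v_{exp}$ is the optimal expected cost under a given distribution of scenarios.
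- $v_{best}$ is the smallest cost of an executable journey in any scenario.

**Definition 1.** *For real $m$, a journey is $m$-padded if $s_1\ge m$ and $s_j\ge 2m$ for all $j\ge2$. Let $T(m)$ be the minimum over such journeys of the cost, increased by $m$ if the journey has a ride. A $\Delta$-padded journey is called safe. The price of safety is $T(\Delta)-T(-\Delta)$.*

In other words, the traveller must be at a stop $m$ before the scheduled boarding time, and is released $m$ after the scheduled alighting time. Computing $T(m)$ is a deterministic planning problem. A minimum over no journeys is $\infty$.

**Observation 1.** $T(-\Delta)\le v_{best}\le v_{exp}\le v_{wst}\le T(\Delta)$.

Indeed, a scenario changes the first slack and the cost by at most $\Delta$, and every other slack by at most $2\Delta$. Thus a safe journey is always executable, and a journey that is ever executable is $(-\Delta)$-padded. The value $T(-\Delta)$ corresponds to the optimistic relaxation of Botea et al. (2019), with the final arrival also taken as early as possible.

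## 5. Bounding the Price of Safety

Assumption 1 holds throughout this section. We first give each type of connection its own margin. We then bound the sum of the effects of raising one margin at a time.

### 5.1 Margins on Connections

A *connection* is an ordered pair $(r,r')$ of distinct elements, with $r\in\mathcal R\cup\{o\}$ and $r'\in\mathcal R\cup\{d\}$. Let $\mathcal E$ be the set of connections. A journey on routes $r_1,\dots,r_\ell$ has the $\ell+1$ distinct connections $e_j=(r_{j-1},r_j)$, where $r_0=o$ and $r_{\ell+1}=d$.

Given margins $x\in\mathbb R^{\mathcal E}$, the journey is *$x$-feasible* if $s_j\ge x_{e_j}$ for $1\le j\le \ell$. Its *$x$-cost* is its cost plus $x_{e_{\ell+1}}$.

We add a dummy journey with no rides and cost $M\ge 0$. Its only connection is $(o,d)$. Let $T_x(\varphi)$ be the minimum $x$-cost of an $x$-feasible journey under offsets $\varphi$. It is nondecreasing in each margin.

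In an $x$-feasible journey, $a_j\ge b_j\ge a_{j-1}+x_{e_j}$, and therefore

$$x\text{-cost}\ \ge\ x_{e_1}+\dots+x_{e_{\ell+1}}. \tag{1}$$

The same inequalities show that only finitely many $x$-feasible journeys have an $x$-cost below any given value. Hence the minima in this section are attained, and for fixed margins they are bounded functions of $\varphi$.

We write $\chi_e$ for the unit vector of a connection $e$, $\mathbf 1$ for an all-ones vector, and $\mathbf 1_S$ for the indicator vector of a set $S$ of routes.

### 5.2 Splitting the Routes

Fix $x$ and $\varepsilon>0$. Given $S\subseteq\mathcal R$, call $d$ and the routes in $S$ *late*. Call $o$ and the other routes *early*. A journey is *sorted* if it never uses an early route after a late one. A sorted journey has exactly one connection that leads from early to late, called its *cut*. The dummy journey is always sorted.

Let $G_S(\varphi)$ be the minimum $x$-cost of an $x$-feasible sorted journey. Define $G_S^\varepsilon(\varphi)$ in the same way, except that a journey with cut $e$ is evaluated, for both feasibility and cost, under $x+\varepsilon\chi_e$. Clearly $G_S^\varepsilon\ge G_S$.

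Postponing the late routes creates extra slack at all cuts simultaneously.

**Proposition 1.** $G_S^\varepsilon(\varphi)=G_S(\varphi-\varepsilon\mathbf 1_S)+\varepsilon$.

*Proof.* Take a sorted journey. Change the offsets from $\varphi-\varepsilon\mathbf 1_S$ to $\varphi$, and raise the margin of its cut by $\varepsilon$.

If the journey has a late ride, the slack and the margin at the cut both grow by $\varepsilon$. All other slacks and margins are unchanged, and the last ride arrives $\varepsilon$ later.

If it has no late ride, no slack changes. The cut is then the last connection, whose margin is added to the cost.

In both cases feasibility is unchanged and the evaluated cost grows by $\varepsilon$. □

**Proposition 2.** *For every $\varphi$,*

$$\sum_{e\in\mathcal E}\bigl(T_{x+\varepsilon\chi_e}(\varphi)-T_x(\varphi)\bigr)\ \le\ \frac{2^L}{2^{|\mathcal R|}}\sum_{S\subseteq\mathcal R}\bigl(G_S^\varepsilon(\varphi)-G_S(\varphi)\bigr).$$

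*Proof.* Let $J$ be a journey attaining $T_x$, with $\ell\le L$ rides. A connection not on $J$ contributes zero to the left side.

For a connection $e$ of $J$, let $\mathcal S_e$ be the family of sets $S$ for which $J$ is sorted with cut $e$. This condition prescribes the membership of exactly the $\ell$ distinct routes of $J$. Thus $|\mathcal S_e|=2^{|\mathcal R|-\ell}\ge 2^{|\mathcal R|-L}$. The families for different $e$ are disjoint.

Take $S\in\mathcal S_e$. Since $J$ is sorted and optimal among all journeys, $G_S=T_x$.

We also have $G_S^\varepsilon\ge T_{x+\varepsilon\chi_e}$. To see this, let $K$ attain $G_S^\varepsilon$. If $K$ contains $e$, then $e$ is its cut, because $e$ leads from early to late. So $K$ has been evaluated under $x+\varepsilon\chi_e$. If $K$ does not contain $e$, evaluating it under $x+\varepsilon\chi_e$ only removes the extra margin at its cut. In either case $K$ is feasible under $x+\varepsilon\chi_e$, at a cost of at most $G_S^\varepsilon$.

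Hence $G_S^\varepsilon-G_S\ge T_{x+\varepsilon\chi_e}-T_x$ for all $S\in\mathcal S_e$. Summing over the disjoint families gives the result, since all remaining sets contribute nonnegative terms. □

Now let the offsets be random, and write $F(x)=\mathbb E\,T_x(\varphi)$. Propositions 1 and 2 give

$$\sum_{e}\bigl(F(x+\varepsilon\chi_e)-F(x)\bigr)\le 2^L\Bigl(\varepsilon+\max_S\,\mathbb E\bigl[G_S(\varphi-\varepsilon\mathbf 1_S)-G_S(\varphi)\bigr]\Bigr). \tag{2}$$

A standard smoothing argument passes from single margins to all margins at once.

**Proposition 3.** *Let $F:\mathbb R^{\mathcal E}\to\mathbb R$ be nondecreasing in each coordinate, and let $C$ be continuous. Suppose that $\sum_e\bigl(F(x+\varepsilon\chi_e)-F(x)\bigr)\le C(x)\,\varepsilon$ for all $x$ and all $\varepsilon>0$. Then, for $t\ge0$,*

$$F(x+t\mathbf 1)-F(x)\le\int_0^t C(x+s\mathbf 1)\,ds .$$

*Proof.* Each term of the sum is nonnegative, and hence at most $C(x)\varepsilon$. So $F$ is locally Lipschitz. Convolve $F$ and $C$ with a smooth probability density supported within distance $\eta$ of zero. The resulting functions $F_\eta$ and $C_\eta$ satisfy the same hypothesis. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\sum_e\partial_eF_\eta\le C_\eta$. Integrate this along the segment from $x$ to $x+t\mathbf 1$. As $\eta\to0$, both convolutions converge uniformly on the segment. □

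### 5.3 Periodic Timetables

**Assumption 2.** *All routes are periodic. The offsets are independent, and $\varphi_r$ is uniform in $[0,H_r)$.*

Under this assumption, adding a fixed vector to $\varphi$ does not change the distribution of the timetable.

**Theorem 1.** *Under Assumptions 1 and 2, for all $m\le m'$,*

$$\mathbb E\bigl[T(m')-T(m)\bigr]\le 2\,(2^L-1)(m'-m).$$

*In particular, the expected price of safety is at most $4(2^L-1)\Delta$.*

*Proof.* With periodic routes, any itinerary can be completed with bounded waits. We can therefore choose $M$ above $T(m')$ for all offsets, so that the dummy journey affects neither $T(m)$ nor $T(m')$.

By invariance under shifts, the expectation on the right side of (2) is zero for every $S$. Proposition 3 gives

$$F(x+t\mathbf 1)-F(x)\le 2^L t. \tag{3}$$

Let $y(m)$ have margin $2m$ on connections that end in a route, and margin 0 on connections that end in $d$. Shifting all routes by $m$ raises the first slack and the cost of a journey with rides by $m$, and leaves its other slacks unchanged. Hence $T(m)$ under offsets $\varphi$ equals $T_{y(m)}(\varphi+m\mathbf 1)$. It follows that $\mathbb E\,T(m)=F(y(m))$, and likewise for $m'$.

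Set $t=2(m'-m)$. The vector $y(m)+t\mathbf 1$ equals $y(m')$, except for an extra $t$ on every connection that ends in $d$. This adds exactly $t$ to the cost of every journey. So (3) becomes

$$F(y(m'))+t-F(y(m))\le2^Lt,$$

which is the claim. □

Observation 1 and Markov's inequality give the following consequence.

**Corollary 1.** *Under Assumptions 1 and 2, let $z>0$. With probability at least $1-4(2^L-1)\Delta/z$ over the offsets, the best safe journey is, in every scenario, within $z$ of the best journey chosen with advance knowledge of that scenario.*

The linear estimate suggested in Section 2 is correct when each route has a fixed position in all journeys. More generally, a single shift proves the following bound.

**Proposition 4.** *Under Assumption 2, suppose the routes have ranks $\lambda(r)\in\{1,\dots,h\}$ that strictly increase along every admissible itinerary. Then the expected price of safety is at most $4h\Delta$.*

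*Proof.* Postpone route $r$ by $(4\lambda(r)-2)\Delta$, which preserves the distribution of the timetable. The first slack of a journey grows by at least $2\Delta$, and every other slack by at least $4\Delta$. A journey attaining $T(-\Delta)$ thus becomes safe. Its cost grows by at most $(4h-2)\Delta$, and the final padding grows by at most $2\Delta$. □

### 5.4 Arbitrary Timetables

A bound independent of the network size also holds without periodicity.

**Theorem 2.** *Under Assumption 1, take any timetable, and let the offsets be independent and exponentially distributed with mean $W$. For every $M\ge0$,*

$$\mathbb E\bigl[\min(T(\Delta),M)-\min(T(-\Delta),M)\bigr]\le 2^{L+2}\Delta\left(1+\frac{L(M+2L\Delta)}{W}\right).$$

*Proof.* Give the dummy journey cost $M$. Let $\sigma(x)$ be the smallest sum of margins along an admissible itinerary or the dummy journey. By (1), $G_S$ takes values in an interval of length $D(x)=M+x_{(o,d)}-\sigma(x)$. The function $D$ is continuous.

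Fix $S$ and $\varepsilon$, and construct offsets $\psi$ as follows. For $r\notin S$, set $\psi_r=\varphi_r$. For $r\in S$, use an independent coin. With probability $e^{-\varepsilon/W}$, set $\psi_r=\varphi_r$. Otherwise, draw $\psi_r$ afresh from the distribution of $\varphi_r-\varepsilon$ conditioned on being negative. Since the exponential distribution is memoryless, $\psi$ is distributed as $\varphi-\varepsilon\mathbf 1_S$.

Given $\varphi$, fix a journey attaining $G_S(\varphi)$. With probability at least $1-L\varepsilon/W$, none of its routes changes offset, and then $G_S(\psi)\le G_S(\varphi)$. Thus

$$\mathbb E\bigl[G_S(\varphi-\varepsilon\mathbf 1_S)-G_S(\varphi)\bigr]\le L\varepsilon D(x)/W .$$

By (2), Proposition 3 applies with $C(x)=2^L(1+LD(x)/W)$.

Let $x(m)$ have margin $2m$ between two routes, margin $m$ on the connections $(o,r)$ and $(r,d)$, and margin 0 on $(o,d)$. Then $T_{x(m)}=\min(T(m),M)$, and $x(\Delta)\le x(-\Delta)+4\Delta\mathbf 1$ in every coordinate.

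At $x=x(-\Delta)+s\mathbf 1$ with $s\ge0$, we have $x_{(o,d)}=s$ and $\sigma(x)\ge s-2L\Delta$. So $D(x)\le M+2L\Delta$. Proposition 3 with $t=4\Delta$, together with the monotonicity of $F$, completes the proof. □

## 6. Tightness Results

We now nest the network of Figure 1. The offsets satisfy Assumption 2 throughout this section.

### 6.1 Nested Networks

Each network $N_k$ has an origin, a destination and a number $\beta_k$, which will bound its travel times. Every route has one trip per period.

The network $N_1$ is a single route from $o$ to $d$, with running time $4\Delta$ and headway $4\Delta$. We set $\beta_1=12\Delta$.

To build $N_{k+1}$, write $\beta=\beta_k$ and choose any $H\ge2\beta$. Create a route $r$ with stops $o,p,q,d$, running time $\beta/2$ per segment, and headway $H$. Attach a copy $N'$ of $N_k$ from $o$ to $q$, and another copy $N''$ from $p$ to $d$. The copies have their own routes and inner stops. Set $\beta_{k+1}=H+2\beta$.

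There are no walks or penalties. Every sequence of rides on distinct routes that leads from $o$ to $d$ is admissible. The network is acyclic, and only $r$ leaves $q$. The itineraries of $N_{k+1}$ are therefore of three types:

1. Cross $N'$, then ride $r$ from $q$ to $d$.
2. Ride $r$ from $o$ to $p$, then cross $N''$.
3. Ride $r$ from $o$ to $d$.

**Observation 2.** *$N_k$ has $2^k-1$ routes, and its itineraries have at most $k$ rides. Moreover, $v_{wst}=T(\Delta)$ and $v_{best}=T(-\Delta)$.*

The counts follow by induction. Also by induction, each stop of a route is used only for boarding that route or only for alighting from it. So there is a scenario in which all boarding times are early by $\Delta$ and all alighting times are late by $\Delta$. In that scenario no executable journey costs less than $T(\Delta)$. The opposite scenario attains $T(-\Delta)$. Observation 1 then gives both equalities.

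### 6.2 Safe and Optimistic Journeys

Fix $m\in[-\Delta,\Delta]$. For a traveller who starts at time $t$, let $X_k(t)$ be the optimal travel time through $N_k$ with padding $m$. Thus $X_k(0)=T(m)$. By invariance under shifts, its mean $\mu_k(m)$ does not depend on $t$.

**Proposition 5.** *We always have $0\le X_k(t)\le\beta_k$. Furthermore, $\mu_1(m)=6\Delta+2m$ and*

$$\mu_{k+1}(m)=2\mu_k(m)+2m+\frac{H-\beta}{2}+\frac{(\beta-\mu_k(m))^2}{H}. \tag{4}$$

*Proof.* We may take $t=0$. In $N_1$, the first usable trip leaves at a time uniform in $[m,m+4\Delta)$, and the traveller is released $4\Delta+m$ later. This proves the base case.

In $N_{k+1}$, identify a trip of $r$ by its scheduled time $u$ at $q$. Its times at $o$, $p$ and $d$ are $u-\beta$, $u-\beta/2$ and $u+\beta/2$. Let $X'\in[0,\beta]$ be the optimal padded travel time through $N'$ from time 0.

Type 1 is available exactly when $u\ge X'+m$. Types 2 and 3 are available exactly when $u\ge\beta+m$, which is at least as restrictive. From now on, let $u$ be the first trip with $u\ge X'+m$.

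With this trip, type 1 reaches $d$ at time $u+\beta/2+m$, as does type 3 when available. Type 2, when available, reaches $d$ at $u-\beta/2+m+X''$. Here $X''\in[0,\beta]$ is the optimal padded travel time through $N''$ from time $u-\beta/2+m$. Later trips cannot help, since they reach $d$ no earlier than $u+H-\beta/2+m$. Hence

$$X_{k+1}(0)=u+\beta/2+m-(\beta-X'')\,\mathbb I[u\ge\beta+m].$$

This is at least $\beta/2+2m\ge0$ and at most $H+3\beta/2+2m\le\beta_{k+1}$, since $\beta\ge12\Delta$.

Write $\mu=\mu_k(m)$. Given the offsets of $N'$, the time $u$ is uniform in $[X'+m,X'+m+H)$. So $\mathbb E\,u=\mu+m+H/2$, and $u\ge\beta+m$ has probability $1-(\beta-\mu)/H$. Given the offsets of $N'$ and $r$, the mean of $X''$ is $\mu$, because $N''$ has independent offsets. Therefore

$$\mu_{k+1}(m)=\mu+2m+\frac{H+\beta}{2}-(\beta-\mu)\Bigl(1-\frac{\beta-\mu}{H}\Bigr),$$

which is (4). □

### 6.3 Contingent Plans

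Suppose now that the deviations are independent and identically distributed in $[-\Delta,\Delta]$, have mean zero, and are independent of the offsets. The truncated Normal noise of Botea et al. (2019) is an example of such a distribution. A plan whose only backup is the next trip on the same route avoids the term $2m$ in (4).

**Proposition 6.** *For each time $t$ there is a contingent plan $P_k(t)$ for $N_k$, depending on the offsets, with the following property. Let the traveller start at time $t+\zeta$, where $\zeta\in[-\Delta,\Delta]$ has mean zero and is independent of the offsets and deviations of $N_k$. Then the arrival time minus $t$ lies in $[0,\beta_k]$. Its mean $\nu_k$ depends neither on $t$ nor on the distribution of $\zeta$. We have $\nu_1=6\Delta$ and*

$$\nu_{k+1}=2\nu_k+\frac{H-\beta}{2}+\frac{(\beta-\nu_k)(\beta+3\Delta)}{H}. \tag{5}$$

*Proof.* Again take $t=0$. In $N_1$, attempt the trip scheduled to leave at a time $u\in[-2\Delta,2\Delta)$. If it is missed, take the next one, which cannot leave before time $\Delta$. A miss occurs when $u<\zeta-\xi$, where $\xi$ is the boarding deviation. As $u$ is uniform, this has probability $\mathbb E[\zeta-\xi+2\Delta]/(4\Delta)=1/2$. The alighting deviation is independent of which trip is taken. So the arrival time has mean $6\Delta$, and it lies in $[\Delta,11\Delta]$.

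In $N_{k+1}$, let $u$ be the trip of $r$ scheduled at $q$ in $[-\Delta,H-\Delta)$. The time $u$ is uniform in this interval. Write $\nu=\nu_k$.

*Case $u\ge\beta+2\Delta$.* This has probability $1-(\beta+3\Delta)/H$. The trip cannot leave $o$ before time $\Delta$, so it is certainly caught. Ride it to $p$, and follow $P_k(u-\beta/2)$ in $N''$. The deviation at $p$ plays the role of $\zeta$ for that plan. Given $u$, the mean arrival time is $u+\beta/2-(\beta-\nu)$. The arrival time lies in $[0,H+\beta/2]$.

*Case $u<\beta+2\Delta$.* Follow $P_k(0)$ in $N'$, and attempt trip $u$ at $q$. If it is missed, take the next trip, which cannot leave before $H-2\Delta\ge\beta$. The arrival time is $u+\beta/2$, plus $H$ after a miss, plus a deviation of mean zero. It lies in $[0,H+3\beta/2+3\Delta]\subseteq[0,\beta_{k+1}]$.

It remains to find the probability of a miss at $q$. Let $Y'$ be the arrival time that $P_k(0)$ would give in $N'$, defined in both cases. Let $\xi$ be the deviation of trip $u$ at $q$. The variable $Y'-\xi$ is independent of $u$ and lies in $[-\Delta,\beta+\Delta]$. Thus $u<Y'-\xi$ can hold only in the second case, and it is exactly the event of a miss. Its probability is $(\nu+\Delta)/H$.

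Combining the two cases,

$$\nu_{k+1}=\Bigl(\frac H2-\Delta\Bigr)+\frac\beta2+(\nu+\Delta)-(\beta-\nu)\Bigl(1-\frac{\beta+3\Delta}{H}\Bigr),$$

which is (5). □

**Theorem 3.** *For all $L\ge1$, $\Delta>0$ and $\delta\in(0,1)$, there is a network with $2^L-1$ routes, satisfying Assumptions 1 and 2, in which*

$$\mathbb E\bigl[T(\Delta)-T(-\Delta)\bigr]=\mathbb E\bigl[v_{wst}-v_{best}\bigr]\ \ge\ (4-\delta)(2^L-1)\Delta .$$

*If the deviations are independent, identically distributed with mean zero, and independent of the offsets, then also*

$$\mathbb E\bigl[v_{wst}-v_{exp}\bigr]\ \ge\ (2-\delta)(2^L-1)\Delta .$$

*Proof.* Build $N_L$ with $H=2\beta^2/(\delta\Delta)$ at every step. Then $H\ge2\beta$, and the last terms of (4) and (5) lie in $[0,\delta\Delta]$.

Let $g_k=\mu_k(\Delta)-\mu_k(-\Delta)$ and $f_k=\mu_k(\Delta)-\nu_k$. We have $g_1=4\Delta$, $f_1=2\Delta$, and

$$g_{k+1}\ge2g_k+(4-\delta)\Delta,\qquad f_{k+1}\ge2f_k+(2-\delta)\Delta .$$

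Hence $g_L\ge(4-\delta)(2^L-1)\Delta$ and $f_L\ge(2-\delta)(2^L-1)\Delta$. The first claim follows from Observation 2. For the second, we also use $\mathbb E\,v_{exp}\le\nu_L$, which is Proposition 6 with $\zeta=0$. □

The first bound matches Theorem 1. By Observation 1 and Theorem 1, the second is optimal up to a factor approaching two. In $N_L$, the traveller pays almost $4\Delta$ for every route in the network, while riding at most $L$ of them.

Exponential growth does not require such widely separated headways. From (4),

$$g_{k+1}=4\Delta+g_k\Bigl(2-\frac{2\beta-\mu_k(\Delta)-\mu_k(-\Delta)}{H}\Bigr).$$

Already with $H=4\beta$ at every step, $g_{k+1}\ge4\Delta+\tfrac32g_k$.

## 7. Limits of the Bound

Section 2 showed that Theorem 1 needs random offsets. It also needs distinct routes and independence.

**Example 1.** Let a route with headway $H>4\Delta$ visit $q,d,o,p$ in this order. The only itinerary rides from $o$ to $p$, walks to $q$, and rides to $d$. Choose the walking time so that the second boarding has slack zero. This slack does not depend on the offset. A safe journey must wait for the next trip, so the price of safety is always at least $H$, however small $\Delta$ is. The same happens if the two rides are on different routes that share one random offset.

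Finally, consider the *nominal plan*, which is the baseline in the experiments of Botea et al. (2019). It follows a best journey in the published timetable, and after a miss it waits for the next trip on the same route. Its loss has no bound in terms of $L$ and $\Delta$ alone.

**Proposition 7.** *Let $n$ two-stop routes lead from $o$ to $d$, with equal running times and a common headway $H>2\Delta$. Under Assumption 2, the worst-case cost of the nominal plan exceeds $T(\Delta)$, in expectation, by*

$$H\bigl(1-(1-\Delta/H)^n\bigr)-\Delta .$$

*Proof.* Let $\rho$ be the running time. The first scheduled departure after any fixed time follows it by $H/(n+1)$ on average. So $\mathbb E\,T(\Delta)=H/(n+1)+\rho+2\Delta$.

The nominal plan selects the first scheduled departure $b\ge0$. Its worst-case cost is $b+\rho+\Delta$, plus $H$ if $b<\Delta$. This event has probability $1-(1-\Delta/H)^n$. Subtracting gives the formula. □

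Here $L=1$, yet the loss tends to $H-\Delta$ as $n$ grows. Additional routes make the nominal plan choose ever tighter connections. The expected price of safety stays at $4\Delta$.

## 8. Summary and Future Work

We have determined the largest possible expected distance between safe and optimistic journey planning, for independently and uniformly shifted periodic routes and journeys with at most $L$ rides on distinct routes. Its supremum over all networks is exactly $4(2^L-1)\Delta$. When $2^L\Delta$ is small, one deterministic search with margins is therefore close, on average, to any plan that further information could provide. With many rides, the gain from contingent planning can be exponentially larger than the sum of the margins along a journey.

The extremal networks are artificial, and we have not measured the effect on real timetables. It would be useful to identify conditions, beyond Proposition 4, under which the price is linear in $L$. Real operators also synchronize some routes on purpose. Example 1 shows that such transfers need separate treatment, and bounds for partly synchronized networks remain open.

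## References

Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research, 52*(1), 35–53.

Bollobás, B. (1965). On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae, 16*, 447–452.

Boppana, R. B. (1997). The average sensitivity of bounded-depth circuits. *Information Processing Letters, 63*(5), 257–261.

Botea, A., Kishimoto, A., Nikolova, E., Braghin, S., Berlingerio, M., & Daly, E. (2019). Computing multi-modal journey plans under uncertainty. *Journal of Artificial Intelligence Research, 65*, 633–674.

Braess, D. (1968). Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung, 12*, 258–268.

Cai, L., Chan, S. M., & Chan, S. O. (2006). Random separation: A new method for solving fixed-cardinality optimization problems. In *Proceedings of IWPEC*, pp. 239–250.

Dibbelt, J., Strasser, B., & Wagner, D. (2014). Delay-robust journeys in timetable networks with minimum expected arrival time. In *Proceedings of ATMOS*, pp. 1–14.

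Füchsle, E., Molter, H., Niedermeier, R., & Renken, M. (2022). Temporal connectivity: Coping with foreseen and unforeseen delays. arXiv:2201.05011.

Goerigk, M., Knoth, M., Müller-Hannemann, M., Schmidt, M., & Schöbel, A. (2011). The price of robustness in timetable information. In *Proceedings of ATMOS*, pp. 76–87. Extended version in *Transportation Science, 48*(2), 225–242, 2014.

Hammersley, J. M., & Welsh, D. J. A. (1965). First-passage percolation, subadditive processes, stochastic networks, and generalized renewal theory. In *Bernoulli–Bayes–Laplace Anniversary Volume*, pp. 61–110. Springer.

Krishnan, A., Rassoul-Agha, F., & Seppäläinen, T. (2021). Geodesic length and shifted weights in first-passage percolation. arXiv:2101.12324.

Lianeas, T., Nikolova, E., & Stier-Moses, N. E. (2019). Risk-averse selfish routing. *Mathematics of Operations Research, 44*(1), 38–57.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM, 51*(3), 385–463.

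Tuza, Z. (1987). Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics, 3*, 75–80.
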